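\documentclass[11pt,leqno]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\dv}{div}

\title{Surface motions that make diffusion null controllable\\
by one scalar control and any nonzero actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study advection and diffusion on a closed connected evolving hypersurface of dimension $d\ge2$, controlled by a source $u(t)f$ whose profile $f$ is fixed in material coordinates. On a surface at rest, no finite number of such sources gives null controllability. We prove that for each nonzero distribution $f$ and almost every smooth motion, in the sense of prevalence, one scalar control suffices on every time interval. We then construct a $C^\infty$-dense set of motions which work for all nonzero $f$ at once. For these motions one scalar control even steers any finite number of species to zero simultaneously, provided their profiles are linearly independent. For periodic motions of either kind and bounded profiles, nonzero nonnegative states can be steered exactly to positive uncontrolled trajectories in large time under the pointwise constraint $y\ge0$.
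\end{abstract}

\section{Introduction}
A surfactant on a fluid interface, or a protein in a cell membrane, diffuses along a surface which moves and carries the substance with it. Usually one can act on such a substance only through a few actuators. Their shapes are fixed, they travel with the surface, and only their intensities can be chosen. The concentration then satisfies
\begin{equation}\label{model}
\dot y+y\,\nabla_\Gamma\cdot v-\Delta_\Gamma y=\sum_{i=1}^m u_i(t)f_i\qquad\text{on }\Gamma(t),
\end{equation}
where $v$ is the velocity, the dot is the material derivative, and $\dot f_i=0$; see \cite{DE} for the equation. Hinze and Kr\"oner \cite{HK} minimize a tracking functional subject to \eqref{model} and $y\ge0$, and estimate the discretization error. The Euclidean case is treated in \cite{DH}. Behind such a tracking problem lies the question of which targets finitely many actuators can actually reach.

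On a surface at rest the answer is discouraging. The moment method of Fattorini and Russell \cite{FR} needs $\sum1/\lambda_k<\infty$ for the positive eigenvalues of $-\Delta_\Gamma$. By Weyl's law this fails in dimension $d\ge2$, and then no choice of $m$ and $f_1,\dots,f_m$ makes \eqref{model} null controllable; see \cite{AI,PTZ} and Proposition \ref{static}. We show that the motion of the surface removes this obstruction. Throughout, the surface is smooth, closed, connected and of dimension $d\ge2$.
\begin{enumerate}
\item Fix any nonzero distribution $f$, for instance a point source, the indicator function of a patch, or the constant $1$. For almost every smooth motion, in the sense of prevalence, the single source $u(t)f$ gives null controllability on every time interval. The cost in time $\tau$ is at most $\exp(C_\varepsilon\tau^{-1-\varepsilon})$ for each $\varepsilon>0$ (Theorem \ref{ae}). The exponent $1$ cannot be lowered if $f$ vanishes on an open set.
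\item Every smooth motion can be approximated in $C^\infty$ by motions for which \emph{every} nonzero distribution gives null controllability on every time interval. For these motions the same scalar control steers any finite number of copies of the equation from arbitrary initial states to zero, if and only if their actuators are linearly independent (Theorem \ref{universal}).
\item For periodic motions of either kind and bounded actuators, every nonzero nonnegative state can be steered exactly to every positive uncontrolled trajectory in large time, keeping $y\ge0$ (Theorem \ref{constraint}).
\end{enumerate}
The motion is not a control here, since it does not depend on the state or the target. Our perturbations have both normal and tangential components, and we give no criterion for deciding whether a particular motion is good. In the second result we obtain density only, and no rate for the cost.

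Null controllability by controls $u(x,t)$ distributed over an open set is classical \cite{FI,LR}. For one fixed profile and a generic fixed domain, approximate controllability is studied in \cite{Bo}. The earlier results closest to ours use an actuator or sensor which is moved through a fixed medium along a designed path. Khapalov obtains exact observability in this way \cite{Kh}, Castro and Zuazua approximate controllability \cite{CZ}, and Azmi, Kunisch and Rodrigues stabilization \cite{AKR}. In \eqref{model} the actuator is arbitrary and does not move relative to the material. What changes is the metric, and with it all solutions of the equation.

For the first result we add a random smooth deformation to the motion. In each of many short time windows, this makes a given adjoint solution visible to the actuator with probability at least $1/2$. Parabolic smoothing leaves so few essentially different adjoint solutions that a union bound covers them all. Such a comparison of probability with entropy is familiar from embedding theorems \cite{HuK}, and random time dependence is used to obtain approximate controllability in \cite{KNS}. The entropy bound follows \cite{KRS}, the unique continuation estimate adapts \cite{Po,EFV,BP}, and the final iteration is that of \cite{LR,Mi}. For the second result we apply the first one to all point sources at once, and then add fast pulses which encode the product of $f$ and the adjoint solution in one scalar signal.

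Section \ref{s:state} contains the state equation and Section \ref{s:problem} the controllability problem. In Section \ref{s:backward} we prove two estimates for the backward equation, and in Section \ref{s:variation} we vary the motion. The three results are proved in Sections \ref{s:ae}, \ref{s:universal} and \ref{s:constraint}.

\section{State equation}\label{s:state}
Let $\Gamma\subset\R^{d+1}$, $d\ge2$, be a smooth closed connected hypersurface and let $T>0$. Let $\mathcal X$ be the affine Fr\'echet space of smooth maps $\Psi:\Gamma\times[0,T]\to\R^{d+1}$ with $\Psi(\cdot,0)=\mathrm{id}$. A \emph{motion} is an element of the open subset $\cM$ on which every $\Psi(\cdot,t)$ is an embedding. We pull everything back from $\Gamma(t)=\Psi(\Gamma,t)$ to $\Gamma$. The induced metric is $g(t)$, its Laplacian is $\Delta_t$, its measure is $d\sigma_t=\rho(\cdot,t)\,d\sigma_0$, and its $L^2$ product is $(\cdot,\cdot)_t$.

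We write $\|\cdot\|$ for the norm of $L^2(\Gamma,\sigma_0)$, $\|\xi\|_{H^k}=\|(1-\Delta_0)^{k/2}\xi\|$, and $B_r(x)$ for geodesic balls of $\Gamma$. The pairing $\langle\cdot,\cdot\rangle$ of distributions and functions extends $(\cdot,\cdot)_0$. Every distribution on $\Gamma$ lies in $H^{-q}$ for some $q\in\N$.

With one actuator, \eqref{model} becomes
\begin{equation}\label{state}
\rho^{-1}\partial_t(\rho y)-\Delta_ty=u(t)f .
\end{equation}
An \emph{adjoint solution} is a solution of the backward equation
\begin{equation}\label{adj}
\partial_t\varphi+\Delta_t\varphi=0 .
\end{equation}
Constants are adjoint solutions. We write $\varphi(t)=S(t,s)\varphi(s)$ for $t\le s$. The usual energy estimates and duality give, for all integers $k\le k'$,
\begin{equation}\label{smooth}
\|S(t,s)\|_{H^k\to H^{k'}}\le C_{k,k'}(s-t)^{-(k'-k)/2}.
\end{equation}
Here and in Sections \ref{s:backward} and \ref{s:variation}, constants are uniform for $\Psi$ in a fixed compact set $\cK\subset\cM$. The solution of $\partial_t\psi+\Delta_t\psi=-G$, $\psi(b)=0$, is
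\begin{equation}\label{duhamel}
\psi(t)=\int_t^bS(t,s)G(s)\,ds .
\end{equation}
The difference of two Laplacians maps $H^1$ to $H^{-1}$. So \eqref{smooth} and \eqref{duhamel} give $\|S_\Psi(t,b)-S_{\tilde\Psi}(t,b)\|_{L^2\to L^2}\le C\|\Psi-\tilde\Psi\|_{C^2}$. By interpolation,
\begin{equation}\label{cont}
\Psi\mapsto S_\Psi(t,b)\in\mathcal L(L^2,H^k)\ \text{ is continuous, uniformly for $b-t$ bounded below.}
\end{equation}

For $y(a)\in L^2$, $u\in L^1(a,b)$ and $f\in H^{-q}$, the state $y(b)\in H^{-q}$ is determined by
\begin{equation}\label{dual}
\langle y(b),\rho(b)\varphi(b)\rangle=(y(a),\varphi(a))_a+\int_a^bu(t)o(t)\,dt,\qquad o(t):=\langle f,\rho(t)\varphi(t)\rangle,
\end{equation}
for all smooth adjoint solutions. For $f\in L^2$ this is the usual solution. We call $o$ the \emph{observation} of $\varphi$.

For $Z:\Gamma\to\R^{d+1}$ let $\dv_tZ=g^{ij}\partial_i\Psi\cdot\partial_jZ$ be the surface divergence. For a vector field $X$ on $\Gamma$ we abbreviate $\dv_t(D\Psi\,X)$ to $\dv_tX$; this is the divergence with respect to $g(t)$. Given a function $p$, let $\bar p$ be its $\sigma_t$-mean, solve $\Delta_t\pi=p-\bar p$, and put $R_tp=D\Psi\,\nabla\pi+\bar p\,\Psi/d$. Since $\dv_t\Psi=d$,
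\begin{equation}\label{rightinv}
\dv_tR_tp=p,\qquad\|R_tp\|_{C^l}\le C_l\|p\|_{C^l}.
\end{equation}

Finally, let $(E_k)$ be an orthonormal basis of scalar or vector valued Laplace eigenfunctions on a closed manifold, ordered by eigenvalue. Weyl's law and Sobolev's embedding show that
\begin{equation}\label{eigen}
\|E_k\|_{C^l}\le C_lk^{l+1},\qquad |(Z,E_k)|\le C_Qk^{-Q}\|Z\|_{C^{l(Q)}}
\end{equation}
for all $l$ and $Q$, with a suitable integer $l(Q)$.

\section{Controllability problem}\label{s:problem}
We consider $m$ copies of \eqref{state} with actuators $f_1,\dots,f_m$ and one common control $u$. The case $m=1$ is ordinary null controllability. For a tuple $\Phi=(\varphi_1,\dots,\varphi_m)$ of adjoint solutions we put $o=\sum_i\langle f_i,\rho\varphi_i\rangle$. We regard $\Phi(t)$ as the map $c\mapsto\sum_ic_i\varphi_i(t)$ from $\R^m$ to $L^2$, and $\|\Phi(t)\|$ is its operator norm.

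\begin{lemma}\label{duality}
Suppose that $\|\Phi(a)\|\le K\|o\|_{L^1(a,b)}$ for all smooth $\Phi$ on $[a,b]$. Then for any $y_1(a),\dots,y_m(a)\in L^2$ there is one control with $\|u\|_{L^\infty}\le CK\sum_i\|y_i(a)\|$ and $y_1(b)=\dots=y_m(b)=0$.
\end{lemma}
\begin{proof}
The functional $o\mapsto-\sum_i(y_i(a),\varphi_i(a))_a$ is well defined and bounded on a subspace of $L^1(a,b)$. Extend it by the Hahn--Banach theorem, represent it by $u\in L^\infty$, and use \eqref{dual}.
\end{proof}

The following obstruction is classical in substance, cf.\ \cite{AI}. It covers surfaces at rest, rigid motions and uniform growth.

\begin{proposition}\label{static}
Let $g(t)=r(t)^2g(0)$ for $t\ge0$, and let $f_1,\dots,f_m$ be distributions. Then some eigenfunction of $\Delta_0$, taken as initial value in \eqref{model}, cannot be steered to zero in any time by integrable controls $u_1,\dots,u_m$.
\end{proposition}
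\begin{proof}
Let $-\Delta_0\phi_k=\lambda_k\phi_k$ be an orthonormal eigenbasis, and suppose that $u^k\in L^1(0,b_k;\R^m)$ steers $\phi_k$ to zero. Put $\beta_j=(\langle f_i,\phi_j\rangle)_{i\le m}$ and
\[
F^k(z)=\int_0^{b_k}\exp\Big(-z\int_t^{b_k}r^{-2}\Big)r(t)^du^k(t)\,dt .
\]
These functions are entire, and bounded for $\operatorname{Re}z\ge0$. By \eqref{dual}, $F^k(\lambda_j)\cdot\beta_j\ne0$ if and only if $j=k$. In particular all multiplicities are at most $m$. Since $\lambda_j\le Cj$, the reciprocals of the distinct positive eigenvalues have a divergent sum.

Among the minors of the matrix with columns $F^k$ which do not vanish identically, choose one of maximal size. By the Blaschke condition it is nonzero at some $\lambda_j$, where $j$ is not one of its column indices. Then $F^j(\lambda_j)$ is a linear combination of vectors $F^k(\lambda_j)$ with $k\ne j$. Hence it is orthogonal to $\beta_j$, a contradiction.
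\end{proof}

We use ``almost every'' in the sense of \cite{HSY}. A Borel set $\mathcal N\subset\mathcal X$ is \emph{shy} if there is a random perturbation $\Theta$ with compactly supported law such that $\mathbb P(\Psi+\Theta\in\mathcal N)=0$ for every $\Psi\in\mathcal X$. Shy sets have empty interior, and countable unions of shy sets are shy \cite{HSY}. A property holds for \emph{almost every motion} if it holds on $\cM$ outside a shy set.

We call a compact set $\cF\subset H^{-q}\setminus\{0\}$ \emph{thin} if there are $C$ and $D\in\N$ such that, for $0<\beta<1/2$, it is covered by $\exp(C|\log\beta|^D)$ balls of radius $\beta$ with centres in $\cF$. A single nonzero distribution is thin. So is the set of all Dirac masses, because $x\mapsto\delta_x\in H^{-q}$ is Lipschitz for $q>1+d/2$.

\section{Estimates for the backward equation}\label{s:backward}
The first estimate bounds an adjoint solution from below on small balls at a single time. We use the frequency function method of \cite{Po,EFV,BP}. We include the proof because we need a time dependent metric and explicit dependence on both the time span and the radius.

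\begin{lemma}\label{uc}
For every $\kappa>0$ there is $C$ with the following property. Let $L\ge1$, $t_0+1/L\le b\le T$, and let $\varphi$ be an adjoint solution with $\|\varphi(b)\|\le1$ and $\|\varphi(t_0)\|\ge e^{-L}$. Then
\[
\|\varphi(t_0)\|_{L^2(B_r(x))}\ge\exp(-CLr^{-\kappa})\qquad\text{for all }x\in\Gamma,\ 0<r\le1 .
\]
\end{lemma}
\begin{proof}
We may assume that $L$ exceeds any fixed constant. We shift $t_0$ to $0$ and use the balls of the metric at that time, which are comparable to the original ones. Integrals and norms at time $t$ refer to $g(t)$. Put $\nu=\min(\kappa/4,1/2)$. Let $r_0$ be small, depending on $\nu$, and let $r_1=r_0/8$.

It suffices to prove the assertion for $r\le r_1$ at centres $x_0$ which satisfy
\begin{equation}\label{localhyp}
\int_{B_{r_1}(x_0)}\varphi(0)^2\ge e^{-L}.
\end{equation}
Indeed, by a finite covering, \eqref{localhyp} holds at some centre with $3L$ in place of $L$. The assertion for $r=r_1/2$ then gives \eqref{localhyp}, with $CL$ in place of $L$, at all centres within distance $r_1/2$. Since $\Gamma$ is connected, a bounded number of such steps reaches every point.

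\emph{Step 1: the local mass persists.} Let $0\le\eta\le1$ be Lipschitz, equal to $0$ on $B_{r_1}$ and to $1$ outside $B_{2r_1}$. For $\mu\ge1$, integration by parts gives
\begin{equation}\label{gaffney}
\frac d{dt}\int e^{-\mu\eta}\varphi^2\ge-C\mu^2\int e^{-\mu\eta}\varphi^2 .
\end{equation}
Take $\mu=3L$ and $t_1=\gamma/L$, where $\gamma\le1/4$ is small, depending on $r_0$. The weighted integral is then at least $e^{-2L}$ on $[0,2t_1]$. Its part outside $B_{2r_1}$ is at most $Ce^{-3L}$. Hence $\int_{B_{2r_1}}\varphi(t)^2\ge e^{-3L}$ on $[0,2t_1]$.

\emph{Step 2: almost monotonicity of the frequency.} Use normal coordinates of $g(0)$ at $x_0$, and a cutoff $\chi\in C_c^\infty(B_{r_0})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{r_0/2}$. For $0<\lambda\le t_1$ and $0\le t\le2t_1$ put
\[
\theta=t+\lambda\le r_0,\qquad\psi=-\frac{|x|^2}{8\theta},\qquad z=\chi e^\psi\varphi .
\]
Then $z_t=\mathcal Sz+\mathcal Az+F$, where
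\[
\mathcal S=-\Delta_t+V,\quad V=\psi_t-|\nabla\psi|^2,\quad\mathcal A=2\nabla\psi\cdot\nabla+\Delta_t\psi,\quad F=e^\psi[\Delta_t,\chi]\varphi .
\]
The operator $\mathcal A$ is antisymmetric, and $V=(1+O(r_0))|x|^2/(16\theta^2)\ge0$. Let $H=\int z^2$, $E=\int(|\nabla z|^2+Vz^2)$ and $N=E/H$. Step 1 and \eqref{smooth} give
\[
H\ge e^{-3L-r_0^2/(64\theta)},\qquad\|F\|^2\le CL\,e^{-r_0^2/(16\theta)} .
\]
As $\theta\le3\gamma/L$, we have $\|F\|^2\le H$ if $\gamma$ is small. Differentiation and integration by parts yield
\begin{align*}
H'&=2E+2(F,z)+O(H),\\
E'&=2\|\mathcal Sz\|^2+2(\mathcal Sz,F)+4\int\nabla^2\psi(\nabla z,\nabla z)
+\int\big(V_t-2\nabla V\cdot\nabla\psi-\Delta_t^2\psi\big)z^2+O(E).
\end{align*}
The $O$-terms come from $\partial_tg$. On $B_{r_0}$ we have $\Delta_t^2\psi=O(1/\theta)$ and
\[
4\nabla^2\psi=-\frac{g+O(r_0)}\theta,\qquad V_t=-\frac{2+O(r_0)}\theta V,\qquad-2\nabla V\cdot\nabla\psi=\frac{1+O(r_0)}\theta V,
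\]
with constants independent of $r_0$. By the Cauchy--Schwarz inequality for $\mathcal Sz+F/2$ and $z$,
\[
\big(2\|\mathcal Sz\|^2+2(\mathcal Sz,F)\big)H-E\big(2E+2(F,z)\big)\ge-\tfrac12\|F\|^2H .
\]
For small $r_0$ we conclude that $N'\ge-(1+\nu)N/\theta-C/\theta$. Thus
\begin{equation}\label{freq}
\theta^{1+\nu}(N+C)\ \text{ is nondecreasing},\qquad|(\log H)'-2N|\le C .
\end{equation}

\emph{Step 3: conclusion.} We have $H\le C$ and $H(t_1)\ge e^{-CL}$. So $N\le CL/t_1$ at some time in $[t_1,2t_1]$. By \eqref{freq}, $N\le CLt_1^\nu\theta^{-1-\nu}$ on $[0,t_1]$. Put $M=t_1/\lambda\ge1$. Integration gives
\[
\exp(-C_1LM^\nu)\le H(0)\le\int_{B_r}\varphi(0)^2+C\exp\Big(-\frac{r^2ML}{4\gamma}\Big).
\]
Choose $M=C_2r^{-2/(1-\nu)}$, so that $r^2M=C_2^{1-\nu}M^\nu$. For large $C_2$ the last term is at most half of the left-hand side. Since $M^\nu\le Cr^{-\kappa}$, the assertion follows.
\end{proof}

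The second estimate iterates a small gain of regularity, as in \cite{KRS}.

\begin{lemma}\label{entropy}
Let $0<\beta<1/2$ and $0<\tau\le b\le T$. There is a set of at most $\exp(C\tau^{-d/2}|\log\beta|^{2+d/2})$ elements of the unit ball of $L^2$ such that every $\xi$ in this ball satisfies $\|S(b-\tau,b)(\xi-\xi')\|\le\beta$ for some $\xi'$ in the set.
\end{lemma}
\begin{proof}
Divide $[b-\tau,b]$ into $l=\lceil\log_2(4/\beta)\rceil$ equal parts, so that $S(b-\tau,b)=S_1\cdots S_l$. Let $\Pi$ project onto the first $K$ eigenfunctions of $\Delta_0$. By \eqref{smooth} and Weyl's law, $\|(1-\Pi)S_i\|\le CK^{-1/d}(l/\tau)^{1/2}\le1/2$ for some $K\le C(l/\tau)^{d/2}$. The product of the operators $(1-\Pi)S_i$ has norm at most $\beta/4$. It differs from $S(b-\tau,b)$ by an operator of rank at most $lK$ and norm at most $C$. Hence the image of the unit ball is covered by $(C/\beta)^{lK}$ balls of radius $\beta/2$. For each ball which meets the image, choose one element of the unit ball that is mapped into it.
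\end{proof}

\section{Variation of the motion}\label{s:variation}
From now on $n$ is a large integer, and $n^C$ absorbs constant factors. A function is \emph{polynomially bounded} if each of its $C^k$ norms is at most $n^{C_k}$.

Fix a terminal value with $\|\varphi(b)\|\le1$, and let $f$ lie in a bounded subset of $H^{-q}$. By \eqref{smooth}, $\varphi$ is polynomially bounded for $t\le b-1/n$. Let $Z(x,t)$ be smooth and zero for $t\ge b-1/n$, and put $|Z|=\sup_t\|Z(\cdot,t)\|_{C^{q+4}}$. We replace $\Psi$ by $\Psi+\lambda Z$ and mark derivatives at $\lambda=0$ by a prime. The derivative of the observation is
\begin{equation}\label{first}
Do(t)[Z]=\big\langle f,\rho\,(\varphi\dv_tZ+\varphi')(t)\big\rangle,\qquad\varphi'(t)=\int_t^bS(t,s)\Delta_s'\varphi(s)\,ds .
\end{equation}
Suppose that the segment from $\Psi$ to $\Psi+Z$ lies in $\cK$, and mark quantities belonging to $\Psi+Z$ by a tilde. Then for $t\le b-1/n$,
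\begin{gather}
|Do(t)[Z]|\le n^C|Z|,\qquad|\tilde o(t)-o(t)-Do(t)[Z]|\le n^C|Z|^2,\label{taylor}\\
\|(\tilde\varphi-\varphi)(t)\|_{H^{q+2}}+\|\partial_t(\tilde\varphi-\varphi)(t)\|_{H^q}\le n^C|Z| .\label{diff}
\end{gather}
Indeed, for $i=1,2$ and $0\le k\le q+2$, the operator $\partial_\lambda^i\Delta_t:H^{k+2}\to H^k$ has norm at most $C|Z|^i$. Now apply \eqref{duhamel} to $\partial_\lambda\varphi$ in $H^{q+2}$, and to $\partial_\lambda^2\varphi$ in $H^q$ with $G=(\partial_\lambda^2\Delta_t)\varphi+2(\partial_\lambda\Delta_t)\partial_\lambda\varphi$. The time derivative in \eqref{diff} is bounded by means of \eqref{adj}. The first bound in \eqref{taylor} does not need the assumption on the segment.

The next lemma says that an adjoint solution which is not too small can be made visible by a deformation in any short time window, whatever the actuator is.

\begin{lemma}\label{sens}
Let $\cF\subset H^{-q}\setminus\{0\}$ be compact, $0<\alpha\le1/8$, and $P,l\in\N$. For all large $n$ the following holds. Let $\Psi\in\cK$, $f\in\cF$, $h=Tn^{-P}$, $J=[s,s+h]$ and $s+h+1/n\le b\le T$. Let $\varphi$ be an adjoint solution with $\|\varphi(b)\|\le1$ and $\|\varphi(s)\|\ge e^{-2n}$. Then there are $t_*\in J$ and a smooth field $Z$, supported in $\Gamma\times(s+h/5,s+4h/5)$, such that
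\[
\|Z\|_{C^l(\Gamma\times J)}\le1,\qquad|Do(t_*)[Z]|\ge\exp(-n^{1+\alpha/2}).
\]
\end{lemma}
\begin{proof}
Put $t_0=s+h/3$, $t_1=s+2h/3$, $\delta=\exp(-n^{1+\alpha/4})$ and $\varsigma=\delta^5$.

\emph{Step 1: a ball reached by the actuator.} For $t_0\le t\le t_0+h/12$ define $w(t)$ by
\begin{equation}\label{defw}
(w(t),\xi)_{t_1}=\langle f,\rho(t)S(t,t_1)\xi\rangle\qquad\text{for all }\xi\in C^\infty(\Gamma).
\end{equation}
This is the state at time $t_1$ produced by an impulse $f$ at time $t$. By \eqref{smooth} with negative $k$, both $w$ and $\partial_tw$ are polynomially bounded in space.

By compactness of $\cF$ there is a fixed finite set of smooth functions which contains, for each $f\in\cF$, some $\zeta$ with $|\langle f,\zeta\rangle|\ge1$. For $t=t_0$ and $\xi=\zeta/\rho(t_0)$, the right-hand side of \eqref{defw} is $\langle f,\zeta\rangle+O(h)$. Hence $|w(x_0,t_0)|\ge2c_0$ at some point $x_0$, with a fixed $c_0>0$. For a fixed large $C_0$ and $r=n^{-C_0}\le h/12$ it follows that
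\begin{equation}\label{wlow}
|w|\ge c_0\qquad\text{on }B_r(x_0)\times[t_0,t_0+r].
\end{equation}
Apply Lemma \ref{uc} with $L=4n$ and $\kappa(C_0+3)<\alpha/4$. For large $n$, every adjoint solution $\psi$, every $t\in J$ and every ball $B$ of radius at least $r/n^3$ then satisfy
\begin{equation}\label{ucn}
\|\psi(b)\|\le e^n,\quad\|\psi(t)\|\ge e^{-3n}\qquad\Longrightarrow\qquad\|\psi(t)\|_{L^2(B)}\ge\delta .
\end{equation}

\emph{Step 2: a smaller ball on which $\varphi$ is not small.} On $J$ we have $\|\varphi(t)\|\ge ce^{-2n}$. By \eqref{ucn}, $|\varphi(x,t_0)|\ge\delta$ at some $x\in B_{r/4}(x_0)$. Put $r'=r/(4n^2)$ and start from $(x,t_0)$. Whenever the cylinder $B_{r'}(x)\times[t,t+r'^2]$ at the current point $(x,t)$ contains a point where $|\varphi|$ is more than twice as large, move to that point. Since $|\varphi|\le n^C$, this stops after fewer than $n^2-1$ moves, at a point $(x_*,t_*)\in B_{r/2}(x_0)\times[t_0,t_0+r]$.

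On the last cylinder $|\varphi|\le2|\varphi(x_*,t_*)|$. The interior gradient estimate for \eqref{adj} therefore gives $|\nabla\varphi(\cdot,t_*)|\le C|\varphi(x_*,t_*)|/r'$ on $B_{r'/2}(x_*)$. Write $\varphi_*=\varphi(t_*)$, $\varphi_1=\varphi(t_1)$ and $w_*=w(t_*)$. For large $n$,
\begin{equation}\label{ball}
|\varphi_*|\ge\delta/2\quad\text{and}\quad|w_*|\ge c_0\qquad\text{on }B:=B_{r/n^3}(x_*).
\end{equation}

\emph{Step 3: two variations.} Let $\eta_1(t)$ be a bump supported in $[t_*-\varsigma,t_*+\varsigma]$ with $\eta_1(t_*)=1$. Let $\eta_2(t)$ be supported in $[t_*-\varsigma,t_1+\varsigma]$, equal to $1$ on $[t_*,t_1]$, and monotone on $[t_1,t_1+\varsigma]$. We require $|\partial_t^k\eta_i|\le C_k\varsigma^{-k}$. The operator $\Delta_t'$ contains no time derivative of $Z$. So for polynomially bounded $p$, \eqref{rightinv} and \eqref{first} give
\begin{equation}\label{pulse}
Do(t_*)[\eta_1R_{t_*}p]=\langle f,\rho(t_*)\varphi_*p\rangle+O(\varsigma n^C).
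\end{equation}

Next let $X$ be a polynomially bounded vector field on $\Gamma$, acting on functions as a derivation, and let $Z=\eta_2D\Psi\,X$. The variation of the metric is the Lie derivative $\eta_2\mathcal L_Xg$. Since the Laplacian is natural under diffeomorphisms, $\Delta_t'\varphi=\eta_2(X\Delta_t\varphi-\Delta_tX\varphi)$. Together with \eqref{adj} this shows that
\[
(\partial_t+\Delta_t)(\varphi'-\eta_2X\varphi)=-(\partial_t\eta_2)\,X\varphi .
\]
By \eqref{duhamel}, $\varphi'(t_*)=X\varphi_*-S(t_*,t_1)X\varphi_1+O(\varsigma n^C)$ in $H^q$. Using \eqref{first} and \eqref{defw} we obtain
\begin{equation}\label{slide}
Do(t_*)[\eta_2D\Psi\,X]=\langle f,\rho(t_*)\dv_{t_*}(\varphi_*X)\rangle-(w_*,X\varphi_1)_{t_1}+O(\varsigma n^C).
\end{equation}

\emph{Step 4: choice of the field.} Let $\bar\varphi$ be the mean of $\varphi_1$ over $B$. Then $|\bar\varphi|\le n^C$, and $\varphi-\bar\varphi$ is an adjoint solution.

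Suppose first that $\|\varphi_1-\bar\varphi\|<e^{-3n}$. Then $|\bar\varphi|\ge ce^{-2n}$ and $\|\varphi_*-\bar\varphi\|_{H^q}\le n^Ce^{-3n}$. For $p=\zeta/\rho(t_*)$, the derivative \eqref{pulse} has modulus at least $ce^{-2n}\ge\delta^4$.

Otherwise \eqref{ucn} and Poincar\'e's inequality give $\|\nabla\varphi_1\|_{L^2(B)}\ge c\delta$, where the gradient refers to $g(t_1)$. Put
\[
Y=w_*\nabla\varphi_1,\qquad X=\varphi_*^2Y,\qquad p=3\varphi_*\,Y\varphi_*+\varphi_*^2\dv_{t_*}Y .
\]
Then $\dv_{t_*}(\varphi_*X)=\varphi_*p$, so the first terms of \eqref{pulse} and \eqref{slide} agree. Subtracting and using \eqref{ball}, we find
\[
Do(t_*)[\eta_1R_{t_*}p-\eta_2D\Psi\,X]=\int_\Gamma w_*^2\varphi_*^2|\nabla\varphi_1|^2\,d\sigma_{t_1}+O(\varsigma n^C)\ge c\delta^4 .
\]
In both cases the field has $C^l$ norm at most $n^C\delta^{-5l}$. After normalization, the derivative has modulus at least $\delta^{5l+5}\ge\exp(-n^{1+\alpha/2})$.
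\end{proof}

\section{Null controllability for almost every motion}\label{s:ae}
\begin{theorem}\label{ae}
Let $\cF$ be a thin set, for example a single nonzero distribution or the set of all Dirac masses. Almost every motion has the following property. For each $\varepsilon>0$ there is $C$ such that
\begin{equation}\label{obs}
\|\varphi(a)\|\le\exp\big(C(b-a)^{-1-\varepsilon}\big)\int_a^b|\langle f,\rho(t)\varphi(t)\rangle|\,dt
\end{equation}
for all $f\in\cF$, all $0\le a<b\le T$ and all smooth adjoint solutions on $[a,b]$. Consequently every $y(a)\in L^2$ is steered by \eqref{state} to $y(b)=0$ with a scalar control satisfying $\|u\|_{L^\infty}\le\exp(C'(b-a)^{-1-\varepsilon})\|y(a)\|$.
\end{theorem}
\begin{proof}
The last statement follows from Lemma \ref{duality}. Since countable unions of shy sets are shy, it suffices to treat one value $\varepsilon=12\alpha$ with $0<\alpha\le1/8$. For fixed $C$, the motions satisfying \eqref{obs} form a closed subset of $\cM$. So the exceptional set is Borel.

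\emph{Step 1: the random perturbation.} Let $D$ be the exponent in the definition of thinness, and put
\[
P=2d+2D+6,\qquad h_n=Tn^{-P},\qquad K_n=\lceil\exp(n^{1+\alpha})\rceil,\qquad\epsilon_n=\exp(-n^{1+2\alpha}).
\]
Let $(E_k)$ be an $\R^{d+1}$-valued eigenbasis on $\Gamma\times(\R/\mathbb Z)$. Fix $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[1/5,4/5]$, and let $Z_{njk}(x,t)=\chi(t/h_n-j)E_k(x,t/h_n)$. This field is supported in the window $J_{nj}=[jh_n,(j+1)h_n]$. With independent fair signs $\omega_{njk}=\pm1$ put
\begin{equation}\label{theta}
\Theta_\omega=\sum_{n\ge1}\epsilon_n\sum_{j=0}^{n^P-1}\sum_{k=1}^{K_n}\omega_{njk}Z_{njk}.
\end{equation}
The $n$-th term has $C^l$ norm at most $C_l\epsilon_nn^{Pl}K_n^{l+2}$. Hence the series converges in $C^\infty$, uniformly for coefficients in $[-1,1]$. Its values form a compact set, and they vanish to infinite order at $t=0$ and $t=T$.

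Fix $\Psi\in\mathcal X$. If $\Psi+\Theta_\omega\in\cM$, this remains true when the coefficients with sufficiently large $n$ are changed arbitrarily in $[-1,1]$. There are only countably many finite initial segments of signs. We may therefore condition on one of them and assume that all maps that occur, and the segments between them, lie in a compact set $\cK\subset\cM$. We have to prove \eqref{obs} almost surely.

\emph{Step 2: one solution and one window.} Fix a large $n$ and omit it from the notation. Let $\ell$ be the smallest multiple of $h$ with $\ell\ge1/n$. Let $a\ge0$ be a multiple of $h$ with $b=a+2\ell\le T$, and put $I=[a,a+\ell]$. We condition on all signs except those of level $n$ belonging to windows in $I$. This fixes the motion on $[a+\ell,b]$.

Fix $f\in\cF$ and a terminal value $\varphi(b)=\xi$ with $\|\xi\|\le1$. For $J_j\subset I$ let $G_j$ be the event
\[
\|\varphi(jh)\|\ge e^{-2n}\quad\text{and}\quad\max_{J_j}|o|<\epsilon^2 .
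\]
It depends only on the signs of the windows $j'\ge j$. We claim that its probability, given the signs of the windows $j'>j$, is at most $1/2$.

We may assume that $G_j$ occurs for some choice $\omega^0$ of the signs of window $j$. Apply Lemma \ref{sens} at the corresponding motion, with $l=l(q+7)$ from \eqref{eigen}. The resulting field is supported where the cutoff equals $1$. It therefore has an expansion $Z=\sum_ka_kZ_{jk}$ with $|a_k|\le Ck^{-q-7}$. By \eqref{taylor}, $|Do(t_*)[Z_{jk}]|\le n^Ck^{q+5}$. Thus
\[
\exp(-n^{1+\alpha/2})\le C\max_{k\le K}|Do(t_*)[Z_{jk}]|+n^C/K ,
\]
and so $|Do(t_*)[Z_{jk}]|\ge1/K$ for some $k\le K$. Group the sign choices of window $j$ into pairs which differ only in the $k$-th sign. Expand both members of a pair around $\omega^0$ by \eqref{taylor}. Their observations at $t_*$ differ by at least
\[
2\epsilon/K-n^C\epsilon^2K^{2q+12}\ge2\epsilon^2 .
\]
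So at most one member of each pair belongs to $G_j$, which proves the claim. There are at least $n^{P-1}/T$ windows in $I$. Conditioning from right to left gives
\begin{equation}\label{prob}
\mathbb P\Big(\bigcap_{J_j\subset I}G_j\Big)\le2^{-n^{P-1}/T}.
\end{equation}

\emph{Step 3: all solutions and all $f\in\cF$.} Let $A_{n,a}$ be the event that some $f\in\cF$ and some $\xi$ with $\|\xi\|\le1$ satisfy
\begin{equation}\label{bad}
\|\varphi(a)\|>e^{-n}\quad\text{and}\quad\max_I|o|<\epsilon^2/2 .
\end{equation}
It is open in the product topology. Keep the conditioning of Step 2. Take the set from Lemma \ref{entropy} with $\tau=\ell/2$ and $\beta=\epsilon^3$. It depends only on the motion on $[b-\ell/2,b]$, and hence not on the remaining signs. Take also an $\epsilon^3$-net in $\cF$. Since $|\log\beta|\le3n^2$, this gives at most $\exp(Cn^{P-2})$ pairs $(\xi',f')$.

Replacing $(\xi,f)$ by a suitable such pair changes $\|\varphi(a)\|$ and $\max_I|o|$ by at most $n^C\epsilon^3$. So if \eqref{bad} holds, all events $G_j$ occur for one of these pairs; here we use $\|\varphi(a)\|\le C\|\varphi(jh)\|$. By \eqref{prob},
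\[
\mathbb P\Big(\bigcup_aA_{n,a}\Big)\le n^P\exp(Cn^{P-2})\,2^{-n^{P-1}/T}.
\]
This is summable. By the Borel--Cantelli lemma, almost surely no $A_{n,a}$ occurs for large $n$.

Fix such an $\omega$ and let $\|\varphi(b)\|=1$. The observation has Lipschitz constant at most $n^C$ on $I$. So $\|\varphi(a)\|>e^{-n}$ implies $\|o\|_{L^1(I)}\ge\epsilon^4n^{-C}$. As $\|\varphi(a)\|\le C$, homogeneity gives
\[
\|\varphi(a)\|\le\epsilon^{-5}\|o\|_{L^1(I)}+e^{-n}\|\varphi(b)\| .
\]
For large $n$, every interval of length at least $3/n$ contains a grid interval of length $2\ell$. In view of \eqref{smooth} there is thus $n_*$ such that, for arbitrary $0\le a<b\le T$,
\begin{equation}\label{level}
\|\varphi(a)\|\le\exp(6n^{1+2\alpha})\|o\|_{L^1(a,b)}+e^{-n/2}\|\varphi(b)\|\qquad\text{if }n\ge n_*\text{ and }b-a\ge3/n .
\end{equation}

\emph{Step 4: iteration.} Given $a<b$, put $L=\max(n_*,\lceil6/(b-a)\rceil)$, $n_i=Li^2$, $a_1=a$ and $a_{i+1}=a_i+3/n_i$. Then all $a_i<b$. Apply \eqref{level} successively on $[a_i,a_{i+1}]$ with $n=n_i$. The remainder tends to zero, and we obtain
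\[
\|\varphi(a)\|\le\sum_{i\ge1}\exp\Big(6L^{1+2\alpha}i^{5/2}-\frac L6(i-1)^3\Big)\|o\|_{L^1(a_i,a_{i+1})}.
\]
By Young's inequality each exponent is at most $CL^{1+12\alpha}$. Since $L\le C/(b-a)$, this is \eqref{obs}.
\end{proof}

\begin{remark}
If $f$ vanishes on an open set, the cost in small time $\tau=b-a$ is at least $e^{c/\tau}$ for every motion. To see this, fix a smooth $\varphi(b)=\xi\ne0$ supported in that set. Use \eqref{gaffney} with $\mu=c/\tau$ and a weight $\eta$ which is $0$ near $\operatorname{supp}f$ and $1$ on $\operatorname{supp}\xi$. Interpolation with \eqref{smooth} gives $|o|\le Ce^{-c/\tau}$. On the other hand $(\xi,\varphi(a))_a\ge c$. Now take $y(a)=\xi$ in \eqref{dual}.
\end{remark}

\section{Null controllability for all actuators}\label{s:universal}
The exceptional set in Theorem \ref{ae} depends on $\cF$, and the set of all actuators is too large for the union bound. The next theorem removes this dependence.

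\begin{theorem}\label{universal}
There is a dense set of motions in $\cM$ with the following property. Let $m\in\N$, let $f_1,\dots,f_m$ be any linearly independent distributions on $\Gamma$, and let $0\le a<b\le T$. Then there is $C$ such that for all $y_1(a),\dots,y_m(a)\in L^2$ there is one scalar control with $\|u\|_{L^\infty}\le C\sum_i\|y_i(a)\|$ for which the solutions of
\[
\rho^{-1}\partial_t(\rho y_i)-\Delta_ty_i=u(t)f_i,\qquad i=1,\dots,m,
\]
all vanish at time $b$.
\end{theorem}

Linear independence is necessary. If $\sum_ic_if_i=0$, then $\sum_ic_iy_i$ solves the uncontrolled equation and conserves its mass.

The proof needs two lemmas. The first uses observability from every point to divide the products $f_i\varphi_i$ by the adjoint solutions.

\begin{lemma}\label{division}
Suppose that a motion satisfies \eqref{obs} with $\varepsilon=1$ for all Dirac masses and all subintervals of an interval $I'$. Let $f_1,\dots,f_m\in H^{-q}$ be linearly independent and let $l\ge q$. Then there is $\Lambda$ such that the following holds for large $n$. If $[a,b]\subset I'$, $b-a=n^{-1/2}$, $\|\Phi(b)\|\le1$ and $\|\Phi(a)\|\ge e^{-2n}$, then there are $t\in[a,(a+b)/2]$ and a smooth $p$ with
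\[
\|p\|_{C^l}\le1,\qquad\Big|\sum_{i=1}^m\langle f_i,\rho(t)\varphi_i(t)p\rangle\Big|\ge e^{-\Lambda n}.
\]
\end{lemma}
\begin{proof}
For $0\le j\le m$ put $s_j=a+j(b-a)/(2m)$ and $\beta_j=\exp(-2A^jn)$, where $A\ge2$ is chosen below. Let $r_j$ be the number of singular values of $\Phi(s_j)$ that are at least $\beta_j$. Since $\Phi(s_j)=S(s_j,s_{j+1})\Phi(s_{j+1})$, we have $1\le r_0\le\dots\le r_m\le m$ for large $n$. Hence $r_j=r_{j+1}=:r$ for some $j<m$.

Applying the same orthogonal matrix to $(\varphi_i)$ and $(f_i)$ does not change the sum in the assertion. We may thus assume that the standard basis consists of right singular vectors of $\Phi(s_{j+1})$, in decreasing order of the singular values. On the span of the last $m-r$ basis vectors, $\Phi(s_{j+1})$ has norm at most $\beta_{j+1}$, and $\Phi(s_j)$ has norm at most $C\beta_{j+1}\le\beta_j/2$. Singular values are $1$-Lipschitz in the operator norm, so
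\[
\Big\|\sum_{i\le r}c_i\varphi_i(s_j)\Big\|\ge\tfrac12\beta_j|c|\qquad\text{for all }c\in\R^r .
\]

Let $J$ be the left half of $[s_j,s_{j+1}]$, and consider the Gram matrix
\[
G(x)=\Big(\int_J\varphi_i(x,t)\varphi_{k}(x,t)\,dt\Big)_{i,k\le r}.
\]
It is polynomially bounded. By \eqref{obs} for $\delta_x$ on $J$, its eigenvalues are at least $e^{-Cn}\beta_j^2$ at every $x\in\Gamma$. By linear independence there is a smooth $\zeta$ with $\langle f_1,\zeta\rangle=1$ and $\|\zeta\|_{C^l}\le C$, uniformly in the orthogonal matrix. Put
\[
p(t)=\frac\zeta{\rho(t)}\sum_{k\le r}(G^{-1})_{k1}\varphi_k(t),\qquad t\in J .
\]
Then $\|p(t)\|_{C^l}\le\beta_j^{-C_1}$ with $C_1\ge1$ independent of $A$. For $i\le r$ the integral $\int_J\rho\varphi_ip\,dt$ equals $\zeta$ if $i=1$ and zero otherwise. For $i>r$ we have $\|\varphi_i(t)\|_{H^q}\le n^C\beta_{j+1}$ on $J$. With $A=C_1+1$ it follows that
\[
\int_J\sum_{i=1}^m\langle f_i,\rho\varphi_ip\rangle\,dt=1+O(n^C\beta_j)\ge\tfrac12 .
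\]
Choose $t\in J$ at which the integrand is at least $1/2$, and normalize $p(t)$. The assertion holds with $\Lambda=2A^m$.
\end{proof}

A \emph{stage of level $n$} is an interval $[a,b]$ of length $\tau=n^{-1/2}$. For a tuple of actuators we consider on it the inequality
\begin{equation}\label{stage}
\|\Phi(a)\|\le\exp(7n\log^3n)\int_a^{a+3\tau/4}|o|\,dt+\vartheta e^{-n}\|\Phi(b)\|\qquad\text{for all }\Phi .
\end{equation}

\begin{lemma}\label{pulses}
Let $\Psi\in\cM$ and let $I\subset(0,T)$ be an open interval. There are a perturbation $W\in C_c^\infty(\Gamma\times I;\R^{d+1})$, arbitrarily small in $C^\infty$, and stages $[a_j,a_{j+1}]\subset I$ of level $j^4$, $j\ge j_0$, which accumulate at a point of $I$, with the following property. For the motion $\Psi+W$, every linearly independent tuple of distributions satisfies \eqref{stage} with $\vartheta=1$ on all but finitely many of these stages.
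\end{lemma}
\begin{proof}
By Theorem \ref{ae}, the motions satisfying \eqref{obs} for all Dirac masses are dense. We multiply a suitable small perturbation by a fixed cutoff in time, and may then assume that $\Psi$ satisfies the hypothesis of Lemma \ref{division} on a compact interval $I'\subset I$. Let $b_*$ be its right endpoint and put $a_j=b_*-\sum_{i\ge j}i^{-2}$.

\emph{Step 1: construction.} By \eqref{adj} and \eqref{smooth} there are constants $C(M)$, depending only on $\Psi$, such that
\begin{equation}\label{high}
\|\partial_t^{2M}(\rho\varphi)(t)\|_{H^M}\le C(M)\,n^{3M}\|\varphi(b)\|\qquad\text{for }t\le b-1/n .
\end{equation}
Choose integers $M=M_n\to\infty$ so slowly that $M\le\log n$ and $C(M)\le n$ for large $n$. On the stage $[a,b]=[a_j,a_{j+1}]$, of level $n=j^4$, put
\[
K=2^{Mn},\qquad\varsigma=K^{-M},\qquad\epsilon=\varsigma^M,\qquad t_\nu=a+(2M+1)\nu\varsigma .
\]
Let $(E_k)$ now be an $\R^{d+1}$-valued eigenbasis on $\Gamma$. Let $k(\nu)\in\{1,\dots,K\}$ be congruent to $\nu$ modulo $K$, and fix $\eta\in C_c^\infty(-1,1)$ with $\eta(0)=1$. Define
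\[
W_j(x,t)=\epsilon\sum_{\nu\ge1,\ t_\nu\le a+2\tau/3}\eta\Big(\frac{t-t_\nu}\varsigma\Big)E_{k(\nu)}(x).
\]
For $M>l$ we have $\|W_j\|_{C^l}\le C_l\epsilon\varsigma^{-l}K^{l+1}\le C_l\varsigma^{M-l-1}$. So $W=\sum_{j\ge j_0}W_j$ is smooth, and it tends to zero as $j_0\to\infty$. The construction does not involve the actuators.

\emph{Step 2: reading the pulses.} Fix linearly independent $f_1,\dots,f_m\in H^{-q}$. Constants may now depend on them, and $n$ is so large that $M$ exceeds any given such constant. Let $\Phi$ and $\tilde\Phi$ belong to $\Psi$ and $\Psi+W$, with the same terminal value of norm $1$ at $b$. We work on $I_0=[a,a+3\tau/4]$, where $t\le b-1/n$. Put
\[
\mu_k(t)=\sum_i\langle f_i,\rho\varphi_i\dv_tE_k\rangle,\qquad\text{so that}\qquad|\mu_k|+|\partial_t\mu_k|\le n^Ck^{q+2}.
\]
Split the perturbed observation as
\[
\tilde o=o+\sum_i\langle f_i,\rho(\tilde\varphi_i-\varphi_i)\rangle+\sum_i\langle f_i,(\tilde\rho-\rho)\tilde\varphi_i\rangle ,
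\]
and take the forward difference of order $2M$ with step $\varsigma$ at a pulse time $t_\nu$. By \eqref{high}, the first term contributes at most $C\varsigma^{2M}n^{3M+1}\le\epsilon^2K$. By \eqref{diff}, the second term has Lipschitz constant at most $\epsilon K^C$, so it contributes at most $4^M\varsigma\epsilon K^C$. The third term vanishes at $t_\nu+\varsigma,\dots,t_\nu+2M\varsigma$, because $W=0$ there. At $t_\nu$ it equals $\epsilon\mu_{k(\nu)}(t_\nu)+O(\epsilon^2K^C)$.

For each $k\le K$, every $t\in[a,(a+b)/2]$ lies within $(2M+1)K\varsigma$ of a pulse time with $k(\nu)=k$. Altogether,
\begin{equation}\label{read}
|\mu_k(t)|\le\epsilon^{-2}\max_{I_0}|\tilde o|+K^{C-M}\le\epsilon^{-2}\max_{I_0}|\tilde o|+K^{-1}
\end{equation}
for all such $k$ and $t$.

\emph{Step 3: conclusion.} Suppose that $\|\tilde\Phi(a)\|>e^{-n}$. Then $\|\Phi(a)\|\ge e^{-2n}$ by \eqref{diff}. Take $t$ and $p$ from Lemma \ref{division}, with $l$ so large that \eqref{rightinv} and \eqref{eigen} give $R_tp=\sum_kc_kE_k$ with $|c_k|\le Ck^{-q-4}$. By \eqref{read},
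\[
e^{-\Lambda n}\le\Big|\sum_kc_k\mu_k(t)\Big|\le C\epsilon^{-2}\max_{I_0}|\tilde o|+n^C/K .
\]
As $M\to\infty$, this forces $\max_{I_0}|\tilde o|\ge\epsilon^3$ for large $n$. The Lipschitz constant of $\tilde o$ on $I_0$ is at most $n^C$, so $\|\tilde o\|_{L^1(I_0)}\ge\epsilon^6n^{-C}$. Hence $\|\tilde\Phi(a)\|\le C\le\epsilon^{-7}\|\tilde o\|_{L^1(I_0)}$. Since $\epsilon^{-7}=2^{7M^3n}\le\exp(7n\log^3n)$, we obtain \eqref{stage} with $\vartheta=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Consider a stage of level $n$ produced by Lemma \ref{pulses}. Call a tuple \emph{admitted} at this stage if $m\le n$, $\|f_i\|_{H^{-n}}\le n$ for all $i$, and \eqref{stage} holds with $\vartheta=1$ for the motion produced by the lemma. Every linearly independent tuple is admitted at all but finitely many of the stages.

Suppose that the motion is changed so that $S(a,b)$ changes little in $\mathcal L(L^2,L^2)$, and $\rho(t)S(t,b)$ changes little in $\mathcal L(L^2,H^n)$, uniformly for $a\le t\le a+3\tau/4$. Then all admitted tuples still satisfy \eqref{stage} with $\vartheta=2$. By \eqref{cont}, this attaches to the stage an open neighbourhood of the motion, whose definition involves only the times in that stage.

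Let a motion and a closed neighbourhood of it in $\mathcal X$, contained in $\cM$, be given. Enumerate the open subintervals of $(0,T)$ with rational endpoints as $I_1,I_2,\dots$. In step $k$, apply Lemma \ref{pulses} to the current motion on a subinterval of $I_k$ whose closure avoids the $k-1$ earlier accumulation points. This subinterval meets only finitely many earlier stages. We can therefore take the perturbation so small that the motion stays in the neighbourhoods of all earlier stages and in the interior of the given neighbourhood. We also require its $C^k$ norm to be at most $2^{-k}$. The motions then converge in $C^\infty$. By \eqref{cont}, the limit satisfies \eqref{stage} with $\vartheta=2$ at every stage for all admitted tuples.

Now let $a<b$ and a linearly independent tuple be given, and choose $I_k\subset(a,b)$. The tuple is admitted at the stages $[a_j,a_{j+1}]$ of step $k$ for all $j$ from some $j_1$ on. Iterating \eqref{stage} gives, for smooth $\Phi$ on $[a,b]$,
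\[
\|\Phi(a_{j_1})\|\le\sum_{j\ge j_1}\exp\Big(7j^4\log^3(j^4)-\sum_{j_1\le i<j}(i^4-\log2)\Big)\|o\|_{L^1(a_j,a_{j+1})}.
\]
The exponents tend to $-\infty$. Hence $\|\Phi(a)\|\le C\|o\|_{L^1(a,b)}$, and Lemma \ref{duality} completes the proof.
\end{proof}

\section{Pointwise state constraints}\label{s:constraint}
All perturbations used above vanish to infinite order at $t=0$ and $t=T$. So Theorems \ref{ae} and \ref{universal} hold, with the same proofs, in the space of smooth $T$-periodic motions. For such motions we can respect the constraint $y\ge0$ by the staircase argument of \cite{LTZ,PZ}.

\begin{theorem}\label{constraint}
Let $f_1,\dots,f_m\in L^\infty(\Gamma)$ be linearly independent. Let the $T$-periodic motion have the property of Theorem \ref{universal} or, if $m=1$, that of Theorem \ref{ae} for $\cF=\{f_1\}$. Let $y_i(0),\bar y_i(0)\in L^2$ be nonnegative and nonzero, and let $\bar y_i$ be the uncontrolled solution starting from $\bar y_i(0)$. Then there is $C$ such that for every large $N$ there is one scalar control with $|u|\le C/N$ for which
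\[
y_i(t)\ge0\quad\text{for }t\ge0,\qquad y_i(t)=\bar y_i(t)\quad\text{for }t\ge(N+1)T,\qquad i=1,\dots,m .
\]
\end{theorem}
\begin{proof}
Let $z_i$ be the uncontrolled solution starting from $y_i(0)$. Uncontrolled solutions conserve mass. By the strong maximum principle, the solution operator over one period has a continuous, strictly positive kernel. Hence $z_i$ and $\bar y_i$ are bounded above and below by positive constants at the times $kT$, $k\ge1$, uniformly in $k$. By the comparison principle there is $\delta>0$ with $\delta\le z_i,\bar y_i\le1/\delta$ for all $t\ge T$.

Put $y_i^k=(1-k/N)z_i+(k/N)\bar y_i$, and let $u=0$ on $[0,T]$. Suppose that $1\le k\le N$ and $y_i(kT)=y_i^{k-1}(kT)$ for all $i$. Then $|y_i-y_i^k|\le1/(\delta N)$ at time $kT$. One control with $|u|\le C/N$ steers all these differences to zero at time $(k+1)T$, and $C$ does not depend on $k$ by periodicity. Since $f_i\in L^\infty$, the maximum principle gives $|y_i-y_i^k|\le C/N$ during this period. For large $N$ we therefore have $y_i\ge\delta-C/N>0$. After $N$ steps $y_i=\bar y_i$, and we switch the control off.
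\end{proof}

\begin{remark}
Add the terminal condition $y(T^*)=\bar y(T^*)$ to the optimization problem of \cite{HK} with horizon $T^*$. Under the assumptions of Theorem \ref{constraint} with $m=1$, the feasible set is nonempty for all large $T^*$. It is closed and convex, so the problem has a unique solution. On a surface at rest, with any finite number of actuators, the same problem can be infeasible for every horizon. It suffices to take $\bar y=1$ and $y(0)=1+\lambda\phi$, with $\phi$ the eigenfunction from Proposition \ref{static} and $\lambda\ne0$ small.
\end{remark}

\end{document}
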